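# A nearly tight lower bound for stateless parallel splitting of monotone equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the equilibrium problem for an average of continuous monotone bifunctions on a closed convex subset of the unit ball, each convex and 1-Lipschitz in its second variable. Ergodic splitting keeps no dual variables and reaches gap $\varepsilon$ in about $\varepsilon^{-2}$ rounds. We ask how far this can be improved by parallel methods that use resolvents and linear combinations, treat the components alike, evaluate each resolvent $D$ times per round, and keep only averages. We prove that, in sufficiently high dimension, they need $\varepsilon^{-2}(c\log(1/\varepsilon))^{-7D}$ rounds, whatever their step sizes and coefficients. The ergodic rate is thus optimal in this class, up to logarithms, for every fixed $D$. Any exponent below 2 requires $D=\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$, while $D=O(\log(1/\varepsilon))$ suffices for any exponent above 1. A similar lower bound holds without symmetry or storage restrictions if each component is used in at most $D$ rounds.

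**Keywords** Equilibrium problem · variational inequality problem · splitting method · ergodic method · lower complexity bound

**Mathematics Subject Classification** 47H05 · 65K15 · 90C33 · 90C60

## 1 Introduction

Let $C$ be a nonempty closed convex subset of the unit ball of $\mathbb R^m$, and consider the problem

$$\text{find } x\in C \text{ such that } f(x,y)\ge 0\quad \forall y\in C, \tag{EP}$$

where $f=\frac1n\sum_{j=1}^n f_j$ and the $f_j$ are monotone bifunctions vanishing on the diagonal. The choice $f_j(x,y)=\varphi_j(y)-\varphi_j(x)$ gives convex minimization, and $f_j(x,y)=\langle A_jx,y-x\rangle$ gives a variational inequality. We measure the quality of $x\in C$ by

$$\operatorname{gap}(x)=\sup_{y\in C}f(y,x).$$

A splitting method works with the components $f_j$ separately, typically through their resolvents $J_{\lambda f_j}$. One family of such methods goes back to Passty [19]. It uses small steps and then averages the iterates. Its parallel form is the barycentric method

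$$x^{k+1}=\frac1n\sum_{j=1}^nJ_{\lambda f_j}(x^k),\qquad z^K=\frac1K\sum_{k=1}^Kx^k, \tag{1}$$

see Lehdili and Lemaire [13] and Moudafi [16]. Hai [9] and Duc and Le [7] gave ergodic splitting methods that use convex auxiliary problems, and Bianchi [4] treated sampled components. These methods are *stateless*: no variable attached to an individual component survives an iteration. For Lipschitz components, (1) reaches gap $\varepsilon$ in $O(\varepsilon^{-2})$ iterations.

A second family, which includes Spingarn's method [22] and other methods of Douglas–Rachford type, has complexity bounds of order $1/\varepsilon$ (see, e.g., [15]). These methods keep a dual vector for each component. Ryu [21] and Malitsky and Tam [14] showed that a fixed point iteration using each resolvent once must store $n-1$ vectors. Such storage is unavailable when the components are very numerous or are met only once, as in cross-device federated learning [10].

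It is natural to ask whether the slow rate of ergodic splitting is the price of being stateless. For convex minimization it is not. Accelerated gradient descent on the averaged Moreau envelopes is stateless and needs $O(1/\varepsilon)$ rounds, which is optimal (Woodworth and Srebro [23]; see also [1]). For monotone problems the known lower bounds do not decide the question. Those of [14,21] concern stationary iterations and give no rate. Those of [1,23] have order $1/\varepsilon$. The black-box bounds of [17,18] concern subgradients or one fixed nonexpansive map, and do not apply to a method that varies the step size and composes resolvents.

We answer the question for symmetric parallel methods built from resolvents and linear combinations (Algorithm 1). Let $K_D(\varepsilon)$ be the least number of rounds with which such a method, using $D$ evaluations of each resolvent per round, guarantees gap $\varepsilon$ for all $m$, $n$ and all problems satisfying Assumption 1. We prove that, for $\varepsilon,\eta\in(0,\frac12]$,

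$$\frac{\varepsilon^{-2}}{(c\log(1/\varepsilon))^{7D}}\ \le\ K_D(\varepsilon)\ \le\ C_\eta\log^2(1/\varepsilon)\,\max\Big\{\frac{\varepsilon^{-2}}{2^{c_\eta D}},\ \varepsilon^{-1-\eta}\Big\}. \tag{2}$$

The lower bound is the main result. It shows that no bounded number of local corrections improves the exponent of (1), even with unlimited shared memory and with coefficients chosen in full knowledge of the problem. In this class of methods it separates monotone problems from convex minimization by a nearly quadratic factor. The upper bound shows that the exponential dependence on $D$ is real.

The proof follows the chain technique of [17], in the distributed form of [1,23,24]. It also uses the classical dyadic factorization of partial sums (cf. [12]). The new ingredient is a monotone operator with two chains: a long shared one, and a short private one that averaging erases. While the private chain lasts, a resolvent with *any* step size advances each chain by at most one link. The upper bound applies Rockafellar's primal–dual proximal method [20] recursively, with recomputation in the spirit of Bennett [3].

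Section 2 collects the tools. Section 3 defines the methods and proves the lower bound. Section 4 proves the upper bound.

## 2 Preliminaries

We write $\alpha_+=\max\{\alpha,0\}$ and denote by $N_\Omega$ the normal cone of a convex set $\Omega$.

**Definition 1** A bifunction $g:C\times C\to\mathbb R$ is *monotone* if $g(x,y)+g(y,x)\le0$ for all $x,y\in C$.

**Proposition 1** (See [5,6]) *Let $g$ be continuous and monotone, with $g(x,x)=0$ and $g(x,\cdot)$ convex. For each $y\in\mathbb R^m$ and $\lambda>0$ there is exactly one point $x=J_{\lambda g}(y)\in C$ such that*

$$\lambda g(x,y')+\langle x-y,y'-x\rangle\ge0\quad\forall y'\in C.$$

*The operator $A_gx=\{u: g(x,y')\ge\langle u,y'-x\rangle\ \forall y'\in C\}$, empty outside $C$, is maximal monotone, and $J_{\lambda g}=(\mathrm{Id}+\lambda A_g)^{-1}$.*

**Proposition 2** (See [2,8]) *In a Euclidean space the following hold.*

*(a) A monotone operator $T$ is maximal if and only if $\mathrm{Id}+T$ is onto. Its resolvents are then firmly nonexpansive, and $(\mathrm{Id}+hT^{-1})^{-1}(y)=y-h(\mathrm{Id}+T/h)^{-1}(y/h)$ for $h>0$.*

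*(b) The sum of two maximal monotone operators is maximal if the domain of one meets the interior of the domain of the other. The inverse of a maximal strongly monotone operator is everywhere defined, single-valued and Lipschitz continuous.*

*(c) If $\Psi$ is continuous on a closed convex cone $\Omega$ and $\langle\Psi(\xi),\xi\rangle>0$ for all $\xi\in\Omega$ of large norm, then $0\in\Psi(\xi)+N_\Omega(\xi)$ has a solution.*

Let $N=2^{\ell-1}$. Let $\mathcal D$ be the family of dyadic intervals obtained by repeatedly halving the *root* $\{1,\dots,N\}$. Each index lies in exactly $\ell$ of them. Let $R(k,q)$ be the number of dyadic intervals containing both $k$ and $q$. Then

$$R(k-1,q)\le R(k,q)\le R(q,q)=\ell\qquad(1<k\le q). \tag{3}$$

For $\mu\in\mathbb R^N$ put $\mu(I)=\sum_{k\in I}\mu_k$, and define $\mu(<k)$, $\mu(\le k)$ and $\mu(>k)$ likewise. Put

$$s(\mu)=\sum_k\mu_k,\qquad \|\mu\|_{\mathcal D}^2=\sum_{I\in\mathcal D}\mu(I)^2=\sum_{k,q}R(k,q)\mu_k\mu_q .$$

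**Definition 2** For a function $\varphi$ on $\{1,\dots,N\}$, define $\Phi\varphi\in\mathbb R^{\mathcal D}$ by $(\Phi\varphi)_{\rm root}=\varphi(N)$ and

$$(\Phi\varphi)_I=\varphi(\max I)-\varphi(\max\hat I)\quad\text{if } I \text{ has parent } \hat I .$$

**Lemma 1** *(a) We have $\sum_{I\ni k}(\Phi\varphi)_I=\varphi(k)$, and so $\|\varphi\|_\infty^2\le\ell\|\Phi\varphi\|^2$. If $\varphi$ is nonnegative and nonincreasing, then $\Phi\varphi\ge0$. If moreover $\varphi(t+1)=0$, then $(\Phi\varphi)_I=0$ whenever $\max I>t$.*

*(b) The functions $M(k)=\mu(\le k)$ and $Y(k)=\sum_{q>k}R(k,q)\mu_q$ satisfy $\|\Phi M\|\le\|\mu\|_{\mathcal D}$ and $\|\Phi Y\|\le\ell\|\mu\|_{\mathcal D}$.*

**Proof** (a) The sum telescopes, and the other assertions are immediate.

(b) The entry $(\Phi M)_I$ is $s(\mu)$ at the root, $0$ at a right child, and $-\mu(I')$ at a left child with sibling $I'$. This gives the first bound. For $0\le r<\ell$ let $M_r(k)=M(\max J)$, where $J\ni k$ is the dyadic interval of length $2^r$. Then $Y=\sum_r(M_r-M)$. The entry $(\Phi M_r)_I$ equals $(\Phi M)_I$ if $|I|\ge2^r$ and vanishes otherwise. Hence $\|\Phi(M_r-M)\|\le\|\Phi M\|$. $\square$

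**Lemma 2** *Let $\psi,\psi'$ be nonincreasing and $\alpha,\alpha'\ge0$. Put $\varphi=\min\{\psi_+,\alpha\}$ and $\varphi'=\min\{\psi'_+,\alpha'\}$. Then*

$$\|\Phi(\varphi-\varphi')\|^2\le37\ell^2\|\Phi(\psi-\psi')\|^2+36\ell(\alpha-\alpha')^2 .$$

**Proof** Let $\chi=\varphi-\varphi'$. The sets $\{\psi>\alpha\}$, $\{0<\psi\le\alpha\}$ and $\{\psi\le0\}$ are intervals. Together with their analogues for $\psi'$ they cut the root into at most five pieces. On each piece either $\chi=\psi-\psi'$, or one of $\varphi,\varphi'$ is constant and $\chi$ is monotone.

Consider the left children $I$ of a fixed length. The segments $[\max I,\max\hat I]$ are disjoint. For those inside a piece of the first kind, $(\Phi\chi)_I=(\Phi(\psi-\psi'))_I$. Those inside one piece of the second kind contribute at most $4\|\chi\|_\infty^2$ in total to $\|\Phi\chi\|^2$. At most four segments meet more than one piece, and each contributes at most $4\|\chi\|_\infty^2$. Summing over the lengths and adding the root gives

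$$\|\Phi\chi\|^2\le\|\Phi(\psi-\psi')\|^2+36\ell\|\chi\|_\infty^2 .$$

Since $\|\chi\|_\infty\le\max\{\|\psi-\psi'\|_\infty,|\alpha-\alpha'|\}$, Lemma 1(a) finishes the proof. $\square$

## 3 Stateless splitting and its lower bound

**Assumption 1** The set $C$ is nonempty, closed, convex and contained in the unit ball. For every $j$,

(a) $f_j$ is continuous and monotone, and $f_j(x,x)=0$;

(b) for each $x\in C$, $f_j(x,\cdot)$ is convex and 1-Lipschitz.

As in [14,21], the admissible operations are resolvents and linear combinations. We describe a method by the subspace $\mathcal S_k$ of *shared vectors* available after $k$ rounds.

**Algorithm 1** (Stateless parallel splitting)

**Step 0.** Set $\mathcal S_0=\{0\}$ and $k=1$.

**Step 1.** Choose $y^r\in\mathcal S_{k-1}$, $\lambda_r>0$ and $\alpha_{rq}\in\mathbb R$ for $1\le r\le D$, $1\le q<r$. For every $j$ compute

$$x_j^r=J_{\lambda_rf_j}\Big(y^r+\sum_{q<r}\alpha_{rq}x_j^q\Big),\qquad r=1,\dots,D .$$

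**Step 2.** Set $\mathcal S_k=\mathcal S_{k-1}+\operatorname{span}\{\frac1n\sum_jx_j^r: r\le D\}$. Either output a point of $\mathcal S_k\cap C$, or increase $k$ by one and return to Step 1.

The second scheme drops the symmetry and keeps every result. It limits instead how often a component is reused, as happens when components are drawn from a large population.

**Algorithm 2** (Splitting with limited reuse)

**Step 0.** Set $\mathcal S_0=\{0\}$ and $k=1$.

**Step 1.** Compute any finite family of points $J_{\lambda f_j}(y)$ with $y\in\mathcal S_{k-1}$. The parameters $\lambda,j,y$ may vary within the family. Each index $j$ may be used in at most $D$ rounds altogether.

**Step 2.** Let $\mathcal S_k$ be spanned by $\mathcal S_{k-1}$ and these points. Either output a point of $\mathcal S_k\cap C$, or increase $k$ by one and return to Step 1.

In both schemes the choices may be adaptive or random, and may depend on the whole problem.

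We now construct the operator behind the lower bound. It acts on pairs $(v,w)$. The coordinates of $v$ form a chain along which a resolvent with a small step advances one link. A large step is stopped by auxiliary multipliers $e^a$, unless certain prices read from $w$ have been raised. The multipliers come in $d$ levels, and one evaluation reveals how to raise the prices of only one more level.

Fix positive integers $d,\ell,L$ with $d,\ell\le L$. Put

$$N=2^{\ell-1},\quad Q=2^{14}L^5,\quad \Gamma=(L+2)(1+LQ),\quad \sigma_i=\frac{\Gamma^{i-d}}{16\ell},\quad p_i=\sqrt{Q\sigma_i}.$$

We first build Euclidean spaces $V_0\subset\dots\subset V_d$. Let $V_0$ be spanned by a vector $\pi_1$ with $\|\pi_1\|^2=\sigma_1/(L+2)$. Suppose that $\pi_i\in V_{i-1}$ is given, with $\|\pi_i\|^2=\sigma_i/(L+2)$. Add $L+1$ new dimensions. In their sum with $\mathbb R\pi_i$, choose an orthogonal basis

$$g_{i,0},\dots,g_{i,L},\ h_i$$

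whose vectors have squared norm $\sigma_i$ and mean $\pi_i$. Each of them has projection $\pi_i$ on $V_{i-1}$. Add $L$ further orthonormal vectors $z_{i,1},\dots,z_{i,L}$, orthogonal to all the previous ones, to obtain $V_i$. Set

$$\pi_{i+1}=h_i+p_i\sum_{l=1}^Lz_{i,l}.$$

Then $\|\pi_{i+1}\|^2=\sigma_{i+1}/(L+2)$, so the construction continues.

We call $i$ the *level* of the index $a=(i,l)$, where $1\le i\le d$ and $0\le l\le L$. Projecting successively gives

$$\langle g_a,\omega\rangle=\langle h_{i'},\omega\rangle=\langle\pi_{i+1},\omega\rangle\quad\text{if }\omega\in V_i\text{ and }a\text{ has level }i'>i. \tag{4}$$

It follows that all the $g_a$ are pairwise orthogonal, and that

$$\langle g_a,z_{a'}\rangle\ge0,\qquad\langle g_a,h_i\rangle\ge0,\qquad \langle g_a,h_i\rangle=0\ \text{ if } a \text{ has level at most } i. \tag{5}$$

The variables are $v\in\mathbb R^N_+$, $w=(w_I)\in V_d^{\mathcal D}$, and a family $\mathbf e=(e^a)$ of vectors in $\mathbb R_+^N$. Write $e=\sum_ae^a$ and $\mu=v+e$, and let $E_i$ be the sum of $s(e^a)$ over level $i$. Define

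$$F_k=-1+v(<k)+\tfrac12v_k+2e(<k)+\frac1{4\ell}\sum_{q\ge k}R(k,q)\mu_q,$$

$$H_k=-1-s(v)+2\mu(\le k)+\frac1{4\ell}\sum_{q>k}R(k,q)\mu_q .$$

From (3) and $v,e\ge0$ we get

$$H_{k-1}\le H_k,\qquad H_{k-1}\le F_k,\qquad H_k-F_k=\tfrac14v_k+\tfrac74e_k-v(>k). \tag{6}$$

Set $\rho_{(i,0)}=0$. For $a=(i,l)$ with $l\ge1$, set

$$\rho_a=2^{l-2},\qquad b_a=\frac{2\ell\sigma_i}{\rho_a},\qquad\varphi_a=\min\{(-H)_+,\,2\rho_as(e^a)\},\qquad\tau_a=\frac2{p_i}\Phi\varphi_a .$$

By (6) and Lemma 1(a), $\tau_a\ge0$. Sums involving $z_a$, $b_a$, $\tau_a$ or $1/\rho_a$ always run over $l\ge1$. Finally let

$$Z_I=-\sum_ae^a(I)\,g_a-\sum_ab_a\big(\tau_{a,I}-\langle z_a,w_I\rangle\big)_+z_a,$$

$$c^a_k=\sum_{I\ni k}\langle g_a,w_I\rangle+H_k-\frac14E_i-\frac12\sum_{i'>i}E_{i'}+\rho_as(e^a)\qquad(a\text{ of level }i),$$

and define the continuous map $\Psi(v,w,\mathbf e)=(F,Z,c)$.

**Lemma 3** *For any two points $\xi=(v,w,\mathbf e)$ and $\xi'=(v',w',\mathbf e')$,*

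$$\langle\Psi(\xi)-\Psi(\xi'),\xi-\xi'\rangle\ge\tfrac1{12}\,s(e-e')^2 .$$

*This remains true if $\tau_{a,I}$ is replaced by $0$ for all $I$ in a fixed subfamily of $\mathcal D$.*

**Proof** Write $\Delta$ for the difference between the two points. The terms of $Z$ and $c$ that contain $g_a$ cancel. Using $-s(v)+2\mu(\le k)=v(\le k)-v(>k)+2e(\le k)$, we compute

$$\begin{aligned}\langle\Delta F,\Delta v\rangle+\langle\Delta H,\Delta e\rangle={}&\tfrac12s(\Delta v)^2+s(\Delta v)s(\Delta e)+s(\Delta e)^2\\&+\tfrac1{8\ell}\|\Delta\mu\|_{\mathcal D}^2+\tfrac18\|\Delta v\|^2+\tfrac78\|\Delta e\|^2 .\end{aligned}$$

The terms with $E_i$ contribute $-\frac14s(\Delta e)^2$. For real $\alpha,\beta$ we have $\frac12\alpha^2+\alpha\beta+\frac34\beta^2\ge\frac18\alpha^2+\frac1{12}\beta^2$. So the affine part of $\Psi$ contributes at least

$$\mathcal E+\sum_a\rho_as(\Delta e^a)^2+\tfrac1{12}s(\Delta e)^2,\qquad\mathcal E:=\tfrac18s(\Delta v)^2+\tfrac1{8\ell}\|\Delta\mu\|_{\mathcal D}^2 . \tag{7}$$

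For real variables $\tau,\zeta$ and $u=(\tau-\zeta)_+$ we have $-\Delta u\,\Delta\zeta\ge(\Delta u)^2-\Delta u\,\Delta\tau\ge-\frac14(\Delta\tau)^2$. Hence the remaining part of $\Psi$ lowers (7) by at most

$$\sum_a\frac{b_a}4\|\Delta\tau_a\|^2\le\sum_a\frac{2\ell}{Q\rho_a}\|\Phi\Delta\varphi_a\|^2 . \tag{8}$$

This also holds when some coordinates of $\tau_a$ are replaced by $0$. Lemma 1(b) and the Cauchy–Schwarz inequality give

$$\|\Phi\Delta H\|^2\le\big(|s(\Delta v)|+\tfrac94\|\Delta\mu\|_{\mathcal D}\big)^2\le49\,\ell\,\mathcal E .$$

By Lemma 2, $\|\Phi\Delta\varphi_a\|^2\le37\cdot49\,\ell^3\mathcal E+144\,\ell\rho_a^2s(\Delta e^a)^2$. Since $\sum_a1/\rho_a\le4d$, the right side of (8) is at most

$$\frac{14504\,d\ell^4}{Q}\,\mathcal E+\frac{288\,\ell^2}{Q}\sum_a\rho_as(\Delta e^a)^2 .$$

Both coefficients are less than 1, so the first two terms of (7) absorb this. $\square$

Let $\Omega$ be the polyhedral cone defined by

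$$v\ge0,\quad e^a\ge0,\quad\langle g_a,w_I\rangle\ge0,\quad\langle h_i,w_I\rangle\ge0\qquad\text{for all }a,i,I.$$

For $U=(v,w)$ define

$$T(U)=\{X:\ (X,0)\in\Psi(U,\mathbf e)+N_\Omega(U,\mathbf e)\text{ for some }\mathbf e\text{ with }(U,\mathbf e)\in\Omega\}.$$

By Lemma 3, $T$ is monotone. For $\gamma>0$, the inclusion $y\in T(U)+U/\gamma$ means that, for some $\mathbf e$,

$$0\in\Psi(U,\mathbf e)+(U/\gamma-y,0)+N_\Omega(U,\mathbf e). \tag{9}$$

Lemma 3 with $\xi'=0$, together with $s(e)\ge\|\mathbf e\|$, gives the coercivity required in Proposition 2(c). So (9) is solvable. Its component $U$ is unique, and $T$ is maximal monotone.

Let $V_i'\subset V_i$ be the span of the $g_a$ of level at most $i$, with $V_0'=\{0\}$. The subspaces

$$W_{t,i}=\{(v,w):\ v_k=0\text{ for }k>t,\ \ w_I\in V_i\text{ for all }I,\ \ w_I\in V_i'\text{ if }\max I>t\}$$

of $\mathbb R^N\times V_d^{\mathcal D}$ increase with $t$ and $i$. The next lemma is the heart of the proof.

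**Lemma 4** *Let $0\le t<N$, $1\le i\le d$ and $0<\gamma\le2^{L+2}$. If $y\in W_{t,i-1}$ and $y\in T(U)+U/\gamma$, then $U\in W_{t+1,i}$.*

**Proof** Write $y_k$ and $y_I$ for the components of $y$. Call an interval $I$ *new* if $\max I>t$. Form a reduced version of (9) as follows:

- fix $v_k=0$ for $k>t+1$, and $e^a=0$ at levels above $i$;
- let $w_I$ range over $V_i$, and keep only the constraints on $w_I$ of level at most $i$;
- replace $\tau_{a,I}$ by $0$ for new $I$.

In this problem $Z_I\in V_i$. Lemma 3 and Proposition 2(c) give a solution $(v,w,\mathbf e)$. For every $I$ it satisfies

$$\frac{w_I}\gamma=y_I+\sum_a\big(e^a(I)+\omega_a\big)g_a+\sum_{i'\le i}\omega'_{i'}h_{i'}+\sum_ab_a\big(\tau_{a,I}-\langle z_a,w_I\rangle\big)_+z_a. \tag{10}$$

Here the sums run over levels at most $i$. The multipliers $\omega_a,\omega'_{i'}\ge0$ depend on $I$, and vanish unless the corresponding constraint is active. We show that this point lies in the required subspace and solves the full problem (9).

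**Step 1.** *For new $I$ we have $w_I\in V_i'$.*

For fixed $v$ and $\mathbf e$, (10) with its complementarity conditions is a strongly monotone variational inequality in $w_I$. So it has only one solution. Write $y_I=\sum_a\vartheta_ag_a$, and consider

$$w^*=\gamma\sum_a\big(\vartheta_a+e^a(I)\big)_+g_a .$$

By (5), $w^*$ satisfies the constraints and $\langle z_a,w^*\rangle\ge0$. As $\tau_{a,I}=0$, the last sum in (10) vanishes at $w^*$. Thus (10) holds with $\omega_a=(-\vartheta_a-e^a(I))_+$ and $\omega'=0$. Complementarity follows from the orthogonality of the $g_a$. Hence $w_I=w^*\in V_i'$.

**Step 2.** *Put $\beta(k)=\sum_{I\ni k}\langle h_i,w_I\rangle\ge0$. Then $\beta(t+1)=0$, and for every $a=(i,l)$ and every $k$,*

$$-H_k-\beta(k)\le\big(\gamma\sigma_i\ell+\rho_a-\tfrac14\big)s(e^a). \tag{11}$$

*If $l\ge1$, then also*

$$\langle z_a,w_I\rangle=\frac{\gamma b_a}{1+\gamma b_a}\,\tau_{a,I}\ge0 . \tag{12}$$

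Every interval containing $t+1$ is new, so Step 1 and (5) give $\beta(t+1)=0$.

Multiply (10) by $\gamma$. Collect $\gamma y_I$ and the terms of level below $i$ into a vector $w'\in V_{i-1}$, and put $\alpha=\langle\pi_i,w'\rangle$. The vectors of level $i$ are pairwise orthogonal. Taking inner products with them, and using (4) and complementarity, gives

$$\langle h_i,w_I\rangle=\alpha_+,\qquad\langle g_a,w_I\rangle=\big(\alpha+\gamma\sigma_ie^a(I)\big)_+,\qquad\langle z_a,w_I\rangle=\gamma b_a\big(\tau_{a,I}-\langle z_a,w_I\rangle\big)_+ .$$

The last equation yields (12). The first two yield $\sum_{I\ni k}\langle g_a,w_I\rangle\le\beta(k)+\gamma\sigma_i\ell\,s(e^a)$. Now (11) follows from $c^a_k\ge0$ and $E_i\ge s(e^a)$.

**Step 3.** *We have $H_{t+1}\ge0$ and*

$$H_k+\sum_{I\ni k}\langle\pi_{i+1},w_I\rangle\ge0\quad\forall k. \tag{13}$$

Suppose first that $\gamma\sigma_i\ell\le\frac14$. Then (11) with $a=(i,0)$ gives $H_k+\beta(k)\ge0$ for all $k$. At $k=t+1$ this is $H_{t+1}\ge0$. By (12) and the definition of $\pi_{i+1}$, it also implies (13).

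Suppose now that $\gamma\sigma_i\ell>\frac14$. Since $\sigma_i\ell\le\frac1{16}$, we have $\gamma>4$. As $y_{t+1}=0$, the condition for the variable $v_{t+1}$ gives $F_{t+1}+v_{t+1}/\gamma\ge0$. By (6),

$$H_{t+1}\ge F_{t+1}+\tfrac14v_{t+1}\ge0 .$$

Next, $\frac14<\gamma\sigma_i\ell\le2^{L-2}$. So there is $a=(i,l)$ with $l\ge1$ and

$$\gamma\sigma_i\ell\le\rho_a<2\gamma\sigma_i\ell .$$

For this index, (11) and $\beta\ge0$ give $-H_k-\beta(k)\le\varphi_a(k)$. Also $\gamma b_a>1$, so (12) gives

$$p_i\langle z_a,w_I\rangle\ge(\Phi\varphi_a)_I .$$

This holds for new $I$ too, because there $(\Phi\varphi_a)_I=0$ by $\varphi_a(t+1)=0$ and Lemma 1(a). Summing over $I\ni k$, and using (12) for the other indices of level $i$, we get

$$\sum_{I\ni k}\langle\pi_{i+1},w_I\rangle\ge\beta(k)+\varphi_a(k)\ge-H_k .$$

**Step 4.** *The point $(v,w,\mathbf e)$ solves (9).*

Since $H_{t+1}\ge0$, every $\varphi_a$ vanishes at $t+1$. By Lemma 1(a), the original $\tau_{a,I}$ vanish for new $I$, so replacing them by $0$ changed nothing at this point. It remains to check the conditions omitted from the reduced problem.

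By (4) and (12), the constraints on $w_I$ of level above $i$ read $\langle\pi_{i+1},w_I\rangle\ge0$ and are satisfied. We give them zero multipliers. For $a$ of level above $i$, the number $c^a_k$ is the left side of (13), so it is nonnegative. For $k>t+1$, (6) gives $F_k\ge H_{k-1}\ge H_{t+1}\ge0=y_k$.

Thus (9) holds. By uniqueness $U=(v,w)$, and this point lies in $W_{t+1,i}$ by Step 1. $\square$

We can now prove the main result.

**Theorem 1** *There is an absolute constant $c$ with the following property. For all $n\ge2$, $D\ge1$ and $\varepsilon\in(0,\frac12]$, there are a dimension $m$ and a problem satisfying Assumption 1 on which every run of Algorithm 1 that outputs a point of gap at most $\varepsilon$ has at least*

$$\varepsilon^{-2}\big(c\log(1/\varepsilon)\big)^{-7D}$$

*rounds. The same holds for Algorithm 2 with $14D$ in place of $7D$.*

**Proof** Let $d=D$ for Algorithm 1 and $d=2D$ for Algorithm 2.

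**Step 1.** *Choice of the parameters.*

Put $L=2\lceil\log_2(1/\varepsilon)\rceil+3$ and $G=\Gamma^{d/2}$. Since $\Gamma\le2^{15}L^7$, it suffices to show that the number of rounds is at least $\varepsilon^{-2}/(1152\,DG^2)$.

If $576G^2\ge\varepsilon^{-2}$, this number is less than 1. The problem $f_j(x,y)=y-x$ on $[-1,1]$ then suffices, since the origin has gap 1. Otherwise let $N=2^{\ell-1}$ be the largest power of two with $576G^2N<\varepsilon^{-2}$. Then

$$N\ge\frac{\varepsilon^{-2}}{1152\,G^2},\qquad G^2\le2^{L-3},\qquad d,\ell\le L .$$

**Step 2.** *Construction of the problem.*

Let $U^*=(v^*,w^*)$, where $v^*$ is the $N$th unit vector, $w^*_{\rm root}=2\pi_1/\|\pi_1\|^2$, and all other $w^*_I$ vanish. At $(U^*,\mathbf 0)\in\Omega$ we have $Z=0$ and, by (4), $c^a_k=2+H_k\ge0$. Hence $X^*=(F^*,0)\in T(U^*)$, where $F^*$ is the value of $F$ at this point. Directly,

$$F^*_N=-\tfrac14,\qquad\|F^*\|\le\sqrt N,\qquad\|U^*\|^2=1+64\ell(L+2)\Gamma^{d-1}<G^2 .$$

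Let $\mathbb B$ be the ball of radius $G$, let $\delta=2^{-L-2}$, and set

$$A=(T+\delta\,\mathrm{Id}+N_{\mathbb B})^{-1}.$$

By Proposition 2(b), $A$ is an everywhere defined, continuous monotone map. Moreover $\|AX\|\le G$ for all $X$, and $A(X^*+\delta U^*)=U^*$.

Let $n'=\lfloor n/2\rfloor$ and $\mathbb R^m=\mathbb R^N\times(V_d^{\mathcal D})^{n'}$. For $1\le q\le n'$ define

$$P_{2q-1}(v,w^1,\dots,w^{n'})=(v,w^q),\qquad P_{2q}(v,w^1,\dots,w^{n'})=(v,-w^q).$$

Note that $P_jP_j^*=\mathrm{Id}$. On the ball $C$ of radius $\sqrt N$ put

$$f_j(x,y)=\langle P_j^*AP_jx,\,y-x\rangle\qquad(j\le2n'),$$

and put $f_n=0$ if $n$ is odd. The bifunctions $f_j(\sqrt Nx,\sqrt Ny)/(G\sqrt N)$ satisfy Assumption 1 on the unit ball. This scaling maps runs of either algorithm to runs, and divides the gap by $G\sqrt N$. Since $24G\sqrt N<1/\varepsilon$, it suffices to prove that in the unscaled problem every output after $K<N/D$ rounds has gap at least $\frac1{24}$.

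**Step 3.** *Let $j\le2n'$, $t<N$, $1\le i\le d$ and $P_jy\in W_{t,i-1}$. Then $J_{\lambda f_j}(y)\in\mathbb Ry+P_j^*W_{t+1,i}$.*

Let $x=J_{\lambda f_j}(y)$ and $U=AP_jx$. Since $C$ and $\mathbb B$ are balls, there are $\alpha,\alpha'\ge0$ with

$$(1+\alpha)x+\lambda P_j^*U=y,\qquad P_jx\in T(U)+(\delta+\alpha')U .$$

Therefore

$$\frac{P_jy}{1+\alpha}\in T(U)+\frac U\gamma,\qquad\frac1\gamma=\delta+\alpha'+\frac\lambda{1+\alpha}\ge\delta .$$

Lemma 4 gives $U\in W_{t+1,i}$.

**Step 4.** *Every $x\in\mathcal S_K$ has $x_N=0$.*

For Algorithm 1 we show by induction that $\mathcal S_k$ is supported on the first $kD$ coordinates of $\mathbb R^N$. Assume this for $k-1$, and put $t=(k-1)D$. Step 3 and induction on $r$ give $x_j^r\in P_j^*W_{t+r,r}$ for $j\le2n'$.

Changing the sign of the block $w^q$ fixes the shared vectors and interchanges $f_{2q-1}$ and $f_{2q}$. Hence $x^r_{2q-1}$ and $x^r_{2q}$ have opposite $w$-blocks, which cancel in the average. A zero component produces only vectors of $\mathcal S_{k-1}$. This completes the induction.

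For Algorithm 2, let $i_q(k)\le2D$ count the rounds up to $k$ that use $f_{2q-1}$ or $f_{2q}$. Each $W_{t,i}$ is invariant under $(v,w)\mapsto(v,-w)$ and $(v,w)\mapsto(v,0)$. So Step 3 and induction give $P_{2q}\mathcal S_k\subset W_{k,i_q(k)}$ for all $q$ and $k\le K$. As $K<N$, the claim follows.

**Step 5.** *If $x\in C$ and $x_N=0$, then $\operatorname{gap}(x)\ge\frac1{24}$.*

Let $x^*=(F^*,0,\dots,0)\in C$ and $y=\frac12(x+x^*)$. Then $x-y=y-x^*$ and $P_jx^*=X^*$. Monotonicity of $A$ at the points $P_jy$ and $X^*+\delta U^*$ gives

$$f_j(y,x)=\langle AP_jy,\,P_jy-X^*\rangle\ge\tfrac12\langle U^*,P_j(x-x^*)\rangle-2\delta G^2 .$$

Average this over $j=2q-1,2q$. The $w$-blocks cancel, and the right side becomes

$$\tfrac12(x_N-F_N^*)-2\delta G^2\ge\tfrac18-\tfrac1{16}.$$

Since $2n'/n\ge\frac23$, we obtain $f(y,x)\ge\frac1{24}$. $\square$

**Remark 1** The hard problem is a variational inequality, and it does not depend on the method. For this problem an evaluation may also be an auxiliary problem $\operatorname{argmin}_C\{\lambda f_j(x,\cdot)+\frac12\|\cdot-y\|^2\}$ of the kind used in [9], with $x\in C$ and $y$ both admissible arguments. Its solution is a multiple of $y-\lambda P_j^*AP_jx$, and Lemma 4 applies to $AP_jx$ as in Step 3.

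**Remark 2** For resolvent evaluations, Theorem 1 also holds for components that are concave and 1-Lipschitz in the first variable. These satisfy all the hypotheses of [9]. We use the saddle function construction of Krauss [11]. Let $A_j$ be one of the scaled operators, and put

$$\psi(x,y)=\sup\Big\{\sum_k\alpha_k\langle A_jx_k,y-x_k\rangle:\ x=\sum_k\alpha_kx_k\text{ is a convex combination in }\mathbb R^m\Big\}.$$

This function is concave in $x$ and convex in $y$. It lies between $\langle A_jx,y-x\rangle$ and $\langle A_jy,y-x\rangle$. Thus $|\psi(x,y)|\le\|x-y\|$ on the whole space, which makes $\psi$ 1-Lipschitz in each variable. The monotone bifunction $\frac12(\psi(x,y)-\psi(y,x))$ shares these properties. Since it dominates $f_j$, it has the same resolvents, and the gap does not decrease.

## 4 A nested algorithm and its rate

We now show that Theorem 1 is nearly sharp for Algorithm 1. Assumption 1 is in force.

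**Lemma 5** *Let $x_j=J_{\lambda f_j}(y)$, $\hat x=\frac1n\sum_jx_j$ and $\varsigma=(\frac1n\sum_j\|y-x_j\|^2)^{1/2}$. Then*

$$f(y',\hat x)\le\frac{\langle y-\hat x,y-y'\rangle-\varsigma^2}\lambda+\varsigma\qquad\forall y'\in C .$$

**Proof** By Assumption 1 and Proposition 1,

$$f_j(y',\hat x)\le-f_j(x_j,y')+\|\hat x-x_j\|\le\lambda^{-1}\langle y-x_j,x_j-y'\rangle+\|\hat x-x_j\| .$$

Average over $j$ and use $\frac1n\sum_j\|\hat x-x_j\|^2\le\varsigma^2$. $\square$

**Remark 3** Since $\|y-\hat x\|\le\varsigma$, Lemma 5 shows that the iterates of (1) satisfy

$$f(y',x^{k+1})\le\frac{\|x^k-y'\|^2-\|x^{k+1}-y'\|^2}{2\lambda}+\frac\lambda2 .$$

Take $x^0=0$ and $\lambda=\varepsilon$, sum over $k$, and use the convexity of $f(y',\cdot)$. This gives $K_1(\varepsilon)\le\lceil\varepsilon^{-2}\rceil$.

To exploit a larger $D$, consider points $z=(x,u_1,\dots,u_n)$ with $\|z\|^2=\|x\|^2+\frac1n\sum_j\|u_j\|^2$. We call $x$ the *primal part* of $z$. The operator

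$$\mathcal M(z)=\Big(\frac1n\sum_ju_j,\ \big(A_{f_j}^{-1}u_j-x\big)_j\Big)$$

is a maximal monotone operator plus a skew linear map, so it is maximal monotone. Put $\mathcal J_h=(\mathrm{Id}+h\mathcal M)^{-1}$. For $y\in\mathbb R^m$ define

$$u_j(y)=u_j+hy-hJ_{f_j/h}(y+u_j/h),$$

$$\Lambda_h(z,y)=\big(y,u_1(y),\dots,u_n(y)\big),\qquad B_{h,z}(y)=y-x+\frac hn\sum_ju_j(y).$$

By Proposition 2(a), $u_j(y)=(\mathrm{Id}+hA_{f_j}^{-1})^{-1}(u_j+hy)$. Hence

$$\Lambda_h(z,y)=\mathcal J_h\big(z+(B_{h,z}(y),0)\big). \tag{14}$$

Call $y$ a *$\delta$-solution for $(h,z)$* if it is the primal part of $\mathcal J_hz'$ for some $z'$ with $\|z'-z\|\le\delta$. In that case $\Lambda_h(z',y)=\mathcal J_hz'$. Since $\Lambda_h(\cdot,y)$ and $\mathcal J_h$ are nonexpansive,

$$\|\Lambda_h(z,y)-\mathcal J_hz\|\le2\delta . \tag{15}$$

Fix an integer $b\ge2$ and a number $h_0\ge1$. Put

$$h_r=b^rh_0,\qquad\theta=\frac1{8b},\qquad\nu=\lceil4b\log(4b)\rceil+1,\qquad\kappa=1+h_0^2 .$$

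**Algorithm 3** (The procedure $\Pi_r(z,p)$)

**Step 0.** If $r=0$, start from the primal part $y$ of $p$. Repeat $y\leftarrow y-B_{h_0,z}(y)/\kappa$ exactly $\lceil2\kappa\log(\kappa/\theta)\rceil$ times, and return $y$.

**Step 1.** If $r\ge1$, set $p_0=p$. For $k=0,\dots,\nu-1$ put

$$z_k=(1-1/b)p_k+z/b,\qquad y_k=\Pi_{r-1}(z_k,p_k),\qquad p_{k+1}=\Lambda_{h_{r-1}}(z_k,y_k).$$

Return $y_{\nu-1}$.

**Lemma 6** *The point $\Pi_r(z,p)$ is a $\theta\|p-\mathcal J_{h_r}z\|$-solution for $(h_r,z)$.*

**Proof** Let $r=0$ and $B=B_{h_0,z}$. By firm nonexpansiveness, $B-\mathrm{Id}$ is $h_0^{-2}$-cocoercive. So $B$ is 1-strongly monotone and $\kappa^{-1}$-cocoercive. Its zero $\bar x$ is the primal part of $\mathcal J_{h_0}z$. Each update multiplies $\|y-\bar x\|^2$ by at most $1-1/\kappa$, and $\|B(y)\|\le\kappa\|y-\bar x\|$. The claim follows from (14).

Let $r\ge1$. Put $\bar p=\mathcal J_{h_r}z$ and $d_k=\|p_k-\bar p\|$. We have $\bar p=\mathcal J_{h_{r-1}}((1-1/b)\bar p+z/b)$, and so

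$$\|\mathcal J_{h_{r-1}}z_k-\bar p\|\le(1-1/b)d_k .$$

By induction, $y_k$ is a $2\theta d_k$-solution for $(h_{r-1},z_k)$. Then (15) gives

$$d_{k+1}\le(1-1/b+4\theta)d_k=\Big(1-\frac1{2b}\Big)d_k .$$

Moreover, $y_k$ is the primal part of a point $p'=\mathcal J_{h_{r-1}}z'$ with $\|z'-z_k\|\le2\theta d_k$. In particular $\|p'-\bar p\|\le d_k$. We also have $p'=\mathcal J_{h_r}z''$ for $z''=bz'-(b-1)p'$, and

$$\|z''-z\|=\|b(z'-z_k)+(b-1)(p_k-p')\|\le2b\,d_k .$$

For $k=\nu-1$ this is at most $2b(4b)^{-2}d_0=\theta d_0$. $\square$

**Theorem 2** *For each $\eta\in(0,\frac12]$ there are $c_\eta,C_\eta>0$ with the following property. For all $D\ge1$ and $\varepsilon\in(0,\frac12]$, a version of Algorithm 1 with prescribed coefficients reaches gap at most $\varepsilon$, on every problem satisfying Assumption 1, in at most*

$$C_\eta\log^2(1/\varepsilon)\max\{\varepsilon^{-2}2^{-c_\eta D},\ \varepsilon^{-1-\eta}\}$$

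*rounds.*

**Proof** Choose $b$ so large that $\nu\le b^{1+\eta}$. Put

$$h=2/\varepsilon,\qquad r=\min\{\lfloor(D-1)/\nu\rfloor,\lfloor\log_bh\rfloor\},\qquad h_0=h/b^r .$$

Starting from $p=0$, repeat $y\leftarrow\Pi_r(0,p)$ and $p\leftarrow\Lambda_h(0,y)$. At the end, output $\hat x=\frac1n\sum_jJ_{f_j/h}(y)$.

**Step 1.** *It suffices to make $O(\log h)$ repetitions.*

Write $B=B_{h,0}$, so that $B(y)=y+h^2(y-\hat x)$. Since $C$ lies in the unit ball, (14) at $y=0$ gives $\|\mathcal J_h0\|\le h+h^2$. By Lemma 6 and (15), each repetition multiplies $\|p-\mathcal J_h0\|$ by at most $2\theta\le\frac18$. The map $B$ is $(1+h^2)$-Lipschitz and vanishes at the primal part of $\mathcal J_h0$. So $\|B(y)\|\le1$ after $O(\log h)$ repetitions. Lemma 5 then gives, for every $y'\in C$,

$$f(y',\hat x)\le\frac{\langle B(y)-y,y-y'\rangle}h+\frac1{4h}\le\frac{\|B(y)-y'\|^2+1}{4h}\le\varepsilon .$$

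**Step 2.** *The method has the form of Algorithm 1.*

A *list of length $q$* is a sequence of $q$ evaluations as in Step 1 of Algorithm 1. It *represents* $z$ if the primal part of $z$ is shared, and each $u_j$ is a linear combination of shared vectors and $x_j^1,\dots,x_j^q$, with coefficients independent of $j$. If a list represents $z$ and $y$ is shared, then appending one evaluation represents $\Lambda_h(z,y)$ as well. Running the longer list for one round makes $B_{h,z}(y)$ shared.

Suppose that $z$ and $p$ are represented by a list of length $q$. The arguments $z_k,p_k$ of an inner call are then represented by a list of length $q+k\le q+\nu-1$. An inner call returns only a shared vector, so the evaluations it appended can be discarded when it ends. By induction, $\Pi_r(z,p)$ uses lists of length at most $q+r(\nu-1)+1$.

At the top level $q\le1$. So for $r\ge1$ all lists have length at most $r\nu+1\le D$. For $r=0$ only the primal part of $p$ is used, and one evaluation suffices.

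**Step 3.** *Counting the rounds.*

Each repetition makes $\nu^r$ calls of $\Pi_0$, and each such call takes $O_\eta(h_0^2\log h)$ rounds. The total is $O_\eta(h^2b^{-(1-\eta)r}\log^2h)$. If $r=\lfloor\log_bh\rfloor$, then $h^2b^{-(1-\eta)r}\le b\,h^{1+\eta}$. Otherwise $r\ge D/\nu-1$, and $b^{-(1-\eta)r}\le2\cdot2^{-D/(2\nu)}$. $\square$

Theorems 1 and 2 prove (2). Together with Remark 3 they give the following.

**Corollary 1** *For Algorithm 1 under Assumption 1, the following hold as $\varepsilon\to0$.*

*(a) For every fixed $D$, the ergodic method (1) is optimal up to a power of $\log(1/\varepsilon)$. More generally, $K_D(\varepsilon)=\varepsilon^{-2+o(1)}$ whenever $D=o(\log(1/\varepsilon)/\log\log(1/\varepsilon))$.*

*(b) For $\beta\in(1,2)$, the least $D$ with $K_D(\varepsilon)\le\varepsilon^{-\beta}$ satisfies*

$$\Big(\frac{2-\beta}7-o(1)\Big)\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\le D\le C_\beta\log(1/\varepsilon).$$

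## 5 Conclusion

For Lipschitz monotone equilibrium problems, the exponent 2 of ergodic splitting cannot be lowered by a symmetric stateless parallel method with a bounded number of resolvent evaluations per round. The number of evaluations needed to lower it is logarithmic in $1/\varepsilon$, up to a factor $\log\log(1/\varepsilon)$. For convex minimization one evaluation is enough.

We have not removed the factor $\log\log(1/\varepsilon)$. The lower bound is for high dimension and for methods built from resolvents and linear combinations. It does not cover an unlimited number of cyclic sweeps through a fixed finite sum, such as those in [9,19].

## References

1. Arjevani, Y., Shamir, O.: Communication complexity of distributed convex learning and optimization. Adv. Neural Inf. Process. Syst. 28 (2015)
2. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
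3. Bennett, C.H.: Time/space trade-offs for reversible computation. SIAM J. Comput. 18, 766–776 (1989)
4. Bianchi, P.: Ergodic convergence of a stochastic proximal point algorithm. SIAM J. Optim. 26, 2235–2260 (2016)
5. Blum, E., Oettli, W.: From optimization and variational inequalities to equilibrium problems. Math. Student 63, 123–145 (1994)
6. Combettes, P.L., Hirstoaga, S.A.: Equilibrium programming in Hilbert spaces. J. Nonlinear Convex Anal. 6, 117–136 (2005)
7. Duc, P.M., Le, X.T.: A splitting subgradient algorithm for solving equilibrium problems involving the sum of two bifunctions and application to Cournot–Nash model. RAIRO Oper. Res. 55, S1395–S1410 (2021)
8. Facchinei, F., Pang, J.-S.: Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer, New York (2003)
9. Hai, T.N.: A hybrid ergodic-splitting method for pseudo-monotone equilibrium problems. Preprint (2015)
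10. Kairouz, P., McMahan, H.B., et al.: Advances and open problems in federated learning. Found. Trends Mach. Learn. 14, 1–210 (2021)
11. Krauss, E.: A representation of maximal monotone operators by saddle functions. Rev. Roumaine Math. Pures Appl. 30, 823–837 (1985)
12. Kwapień, S., Pełczyński, A.: The main triangle projection in matrix spaces and its applications. Studia Math. 34, 43–68 (1970)
13. Lehdili, N., Lemaire, B.: The barycentric proximal method. Commun. Appl. Nonlinear Anal. 6, 29–47 (1999)
14. Malitsky, Y., Tam, M.K.: Resolvent splitting for sums of monotone operators with minimal lifting. Math. Program. 201, 231–262 (2023)
15. Monteiro, R.D.C., Svaiter, B.F.: Iteration-complexity of block-decomposition algorithms and the alternating direction method of multipliers. SIAM J. Optim. 23, 475–507 (2013)
16. Moudafi, A.: On the convergence of splitting proximal methods for equilibrium problems in Hilbert spaces. J. Math. Anal. Appl. 359, 508–513 (2009)
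17. Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
18. Park, J., Ryu, E.K.: Exact optimal accelerated complexity for fixed-point iterations. Proc. 39th Int. Conf. Mach. Learn. (2022)
19. Passty, G.B.: Ergodic convergence to a zero of the sum of monotone operators in Hilbert space. J. Math. Anal. Appl. 72, 383–390 (1979)
20. Rockafellar, R.T.: Augmented Lagrangians and applications of the proximal point algorithm in convex programming. Math. Oper. Res. 1, 97–116 (1976)
21. Ryu, E.K.: Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting. Math. Program. 182, 233–273 (2020)
22. Spingarn, J.E.: Partial inverse of a monotone operator. Appl. Math. Optim. 10, 247–265 (1983)
23. Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. Adv. Neural Inf. Process. Syst. 29 (2016)
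24. Woodworth, B., Wang, J., Smith, A., McMahan, B., Srebro, N.: Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. Adv. Neural Inf. Process. Syst. 31 (2018)
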